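# Lower bounds on the cost of the gradient gain in the multivariate feedback particle filter with Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain of the feedback particle filter (FPF) is the gradient of the solution to a probability-weighted Poisson equation. Wang and Luo replace the density by a Gaussian mixture centered at the particles, and solve the underlying divergence equation in closed form at a cost polynomial in the dimension $d$. For $d\ge2$ their solution is in general not a gradient. We prove that evaluating the gradient gain of the mixture at one particle to $b$ bits is #P-hard. This holds even for a linear observation, identity kernel covariance, and particles in a ball of radius $1/2$. On this class, with input length $L$, a Monte Carlo method takes time $L^{O(1)}2^{O(b)}$ and a Galerkin method takes time $L^{O(1)}(d+b)^{O(d)}$. Under the randomized exponential time hypothesis, the exponents $O(b)$ and $O(d)$ are optimal up to constant factors. High-precision evaluation also remains hard on average for independent Gaussian particles of polynomially small variance.

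**Index Terms.** Nonlinear filtering; multivariate feedback particle filter; Gaussian mixture; computational complexity.

## I. Introduction

Nonlinear filtering asks for the conditional law of a hidden state given noisy measurements. For a diffusion $X_t\in\mathbb R^d$ with a scalar measurement $Z_t$, the model is
$$dX_t=g(X_t)dt+\sigma(X_t)dB_t,\qquad dZ_t=h(X_t)dt+dW_t,$$
where $B$ and $W$ are independent Wiener processes.

The Kalman filter solves the linear Gaussian case, and the particle filter treats the general case by weighting and resampling. The feedback particle filter (FPF) of Yang et al. [19], [20] instead steers unweighted particles with a gain $K=\nabla\varphi$, where $\varphi$ solves a weighted Poisson equation. For $d\ge2$, many vector fields satisfy the same divergence equation. The gradient one has the least kinetic energy, and it reduces to the Kalman gain in the linear Gaussian case [11].

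Much of the work on the FPF concerns the computation of this gain. The standard approximations are the constant gain, the Galerkin method [19] and the diffusion map method [13]; see the survey [12]. Wang, Miao and Luo [16] replaced the density by a Gaussian mixture and obtained an explicit gain for $d=1$ and polynomial $h$. Error estimates for a related scalar scheme appear in [17]. Wang and Luo [15] extended the decomposition method of [16] to every dimension, at polynomial cost. Their field solves the divergence equation exactly, but it is in general not a gradient (Remark II.2). It is therefore natural to ask whether some equally cheap formula gives the gradient gain of the mixture.

We know of no earlier lower bound on the time needed to compute this gain. The closest results concern the classical Poisson, Laplace and heat equations, whose high-precision solution is #P-hard [7], [2]. There the data may be arbitrary polynomial-time computable functions, and the counting problem can be written into them. Here the observation is linear, the density is analytic and strongly log-concave, and only the particle positions are free.

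In this paper we take $h(x)=x_1$, identity kernel covariance, and particles in a ball of radius $1/2$. We prove three results.

1. Evaluating the gradient gain at a particle to a prescribed number of bits is #P-hard (Theorem III.5). Hence no formula for it can be evaluated in polynomial time unless $\mathrm P=\mathrm P^{\#\mathrm P}$.
2. Accuracy $\delta$ can be reached at cost $\delta^{-O(1)}$, or at cost $(d+\log\frac1\delta)^{O(d)}$, times a polynomial in the input length (Theorem IV.1). Under the randomized exponential time hypothesis, both exponents are optimal up to constant factors (Theorem III.6).
3. High-precision evaluation stays hard, under randomized reductions, when the algorithm need only succeed on 95% of Gaussian particle clouds of polynomially small variance (Theorem III.7).

The difficulty is that there is no expression for the gain from which a reduction could start. We expand the gain in the particle positions by iterating the backward recursion of [15]. We then place the particles so that one Taylor coefficient equals a constant times a weighted count of the solutions of a constraint system. The constant is a sum of factorially many signed terms. We show that it is nonzero by making the top degree of the recursion a prime.

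Several ingredients are standard: reductions by interpolation [14], the grouping of clauses [4], and random self-reduction along a Gaussian segment with a truncated Taylor series and Berlekamp–Welch decoding [1], [3], [18]. The use of Gaussian variables to contract the edges of a graph is borrowed from Wick's formula.

Section II fixes the problem and recalls the decomposition method. Section III proves the lower bounds. Section IV gives the matching algorithms, and Section V concludes.

## II. Preliminaries

Throughout, $C$ denotes an absolute constant, which may change from line to line. Constants in $O(\cdot)$ are absolute unless they carry a subscript.

### A. The gain of a Gaussian mixture

Let $\gamma$ be the standard Gaussian density. A *cloud* is a list $X=(X^1,\dots,X^N)$ of particles in $\mathbb R^d$. We write $\bar X$ for its mean and $\|X\|$ for the largest modulus of any coordinate. The mixture is
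$$p(x)=\frac1N\sum_{i=1}^N\gamma(x-X^i)=\gamma(x)F(x),\qquad F(x)=\frac1N\sum_{i=1}^Ne^{X^i\cdot x-X^i\cdot X^i/2}.$$
A kernel covariance $\varepsilon I$ reduces to this case by scaling. For $h(x)=x_1$, the gain equation is
$$\nabla^T(pK)=-(x_1-\bar X_1)\,p.\tag{1}$$
Define
$$\mathcal A_fu:=-\gamma^{-1}\nabla^T(\gamma f\nabla u)=f\,(x\cdot\nabla u-\Delta u)-\nabla f\cdot\nabla u.$$
Then $K=\nabla\varphi$ solves (1) if and only if $\mathcal A_F\varphi=(x_1-\bar X_1)F$.

Suppose that $|X^i|\le1/2$ for all $i$. The field $\mu:=\nabla\log F$ is a weighted mean of the particles, and its derivatives are the corresponding cumulants. Thus $|\mu|\le1/2$ and $0\le\nabla\mu\le I/4$, and the next two derivatives are bounded by absolute constants.

When $\log p$ is strongly concave with bounded third and fourth derivatives and $h$ is linear, the Poisson equation has a Lipschitz $C^2$ solution $\varphi$ [8, Theorem 2.1]. Its gradient is the unique gradient solution of (1) with $\int|K|^2p<\infty$ [19]. We call it the *gradient gain*, and reserve the letter $K$ for it.

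We use the synchronous coupling of [8] in differentiated form. Let
$$d\zeta_t=(\mu(\zeta_t)-\zeta_t)dt+\sqrt2\,dB_t,\quad \zeta_0=x,\qquad \Psi_t=\partial\zeta_t/\partial x.$$
Then $\dot\Psi_t=(\nabla\mu(\zeta_t)-I)\Psi_t$. Consequently
$$\|\Psi_t\|_{\rm op}\le e^{-3t/4},\qquad |\zeta_t|\le|x|+\tfrac12+|G_t|,\tag{2}$$
where $G_t\sim\mathcal N(0,(1-e^{-2t})I)$.

**Proposition II.1.** *Let $u\in C^2$ and $f=F^{-1}\mathcal A_Fu\in C^1$. If $\nabla u$ and $\nabla f$ grow at most exponentially, then*
$$\nabla u(x)=\int_0^\infty\mathbb E\big[\Psi_t^T\nabla f(\zeta_t)\big]dt.\tag{3}$$
*In particular, $K(x)=\int_0^\infty\mathbb E[\Psi_t^Te_1]\,dt$.*

*Proof.* Itô's formula gives $u(x)=\mathbb Eu(\zeta_T)+\int_0^T\mathbb Ef(\zeta_t)dt$. Differentiate in $x$ and let $T\to\infty$. Both steps are justified by (2). ∎

### B. The decomposition method

The first step of [15] inverts the Ornstein–Uhlenbeck operator $\mathcal A_1$ on polynomials. We write it in the monomial basis, with $f^{[j]}$ the homogeneous part of $f$ of degree $j$. Define $u=\mathcal Rf$ by the backward recursion
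$$j\,u^{[j]}=f^{[j]}+\Delta u^{[j+2]},\qquad j=\deg f,\dots,1,\tag{4}$$
with all other homogeneous parts equal to zero. Then $\mathcal A_1\mathcal Rf=f-\int f\gamma$.

For a general covariance $\Sigma$, the factor $j$ becomes the matrix of $(\Sigma^{-1}x)\cdot\nabla$ on homogeneous polynomials of degree $j$. Its invertibility, conjectured in [15], is not an obstacle. In eigencoordinates of $\Sigma$ this operator is diagonal with positive entries, as in the classical computation of the Ornstein–Uhlenbeck spectrum [9].

The second step of [15] uses the radial field $\mathbf E$ with $\nabla^T\mathbf E=\gamma$. For $h(x)=x_1$, the resulting solution of (1) is
$$K_{\rm dec}=e_1+\frac{\nabla\psi}{p},\qquad\nabla\psi(x)=\frac1N\sum_i(\bar X_1-X_1^i)\,\mathbf E(x-X^i).$$

**Remark II.2.** Let $d\ge2$, and suppose that the $X_1^i$ are not all equal. Then $v=\frac1N\sum_i(X^i_1-\bar X_1)X^i$ is nonzero. Up to a Gaussian tail, $\mathbf E(x)=c_d\,x/|x|^d$ with $c_d>0$. Hence
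$$\nabla\psi(x)=c_d|x|^{-d}\Big(I-d\,\frac{xx^T}{|x|^2}\Big)v+O_{X}(|x|^{-d-1}),$$
and so $\int|K_{\rm dec}|^2p=\infty$. If $K_{\rm dec}$ were a gradient, $\nabla\psi$ would be parallel to $\nabla\log p=\mu-x$. This fails for large $x\perp v$. For a Gaussian density, the non-integrability of such Coulomb-type gains was observed in the appendix of [20].

**Remark II.3.** Finite energy alone is easy to restore. Put $v^i=X^i-\bar X$. Direct differentiation shows that
$$e_1+\frac1{Np(x)}\sum_iv_1^i\,v^i\int_0^1\gamma(x-\bar X-tv^i)\,dt$$
solves (1), and the integrals reduce to error functions. This field is bounded, because $e^{z\cdot x}\le\max_ie^{X^i\cdot x}$ for every $z$ in the convex hull of the particles. The hardness below therefore comes from requiring a gradient, or equivalently minimal energy.

### C. The computational problem

**Problem GAIN.** The input is a rational cloud in $\mathbb R^d$, with $d\ge2$ and $|X^i|\le1/2$, together with an integer $b\ge2$ written in unary. The output is a vector within $2^{-b}$ of $K(X^1)$.

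We denote by $L\ge Nd$ the bit length of the cloud. A randomized algorithm must succeed with probability $2/3$. Its success probability for any one coordinate can be raised by taking medians. A lower bound for GAIN applies to every method that accepts general clouds, covariances or polynomial observations.

The following hypothesis is used only in Theorem III.6.

**Assumption (randomized exponential time hypothesis).** *There is $c_0>0$ such that no randomized algorithm decides the satisfiability of 3-CNF formulas with $n$ clauses in time $O(2^{c_0n})$.*

By the sparsification lemma [5], this is equivalent to the usual formulation in terms of the number of variables.

## III. Lower bounds for the gradient gain

All the reductions use only the number $\mathcal K(X):=K_2(X^1)$, the second coordinate of the gain at the first particle. It is unchanged if the cloud is translated, or if zero coordinates are appended.

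### A. Expansion in the particle positions

**Proposition III.1.** *There are homogeneous polynomials $\kappa_j(X)$ of degree $j\ge1$, and an absolute integer $C_0$, with the following properties. For $J\ge1$ put $\Lambda=C_0J^4d^2$. Then*
$$|\kappa_j(X)|\le(\Lambda\|X\|)^j\tag{5}$$
*for $j\le J$ and all complex $X$. For real $X$ with $\|X\|\le1/\Lambda$,*
$$\Big|\mathcal K(X)-\sum_{j=1}^J\kappa_j(X)\Big|\le(\Lambda\|X\|)^{J+1}.\tag{6}$$

*Proof.* Translate $X^1$ to the origin, which at most doubles $\|X\|$. Write $X=s\xi$ with $\|\xi\|\le1$, and expand $F=\sum_js^jF_j$. Here
$$F_j=e^{-\Delta/2}\Big[\frac1N\sum_i\frac{(\xi^i\cdot x)^j}{j!}\Big]\tag{7}$$
is a polynomial of degree at most $j$.

With $\varphi=x_1+u$, the Poisson equation becomes $\mathcal A_Fu=\partial_1F-s\bar\xi_1F$. Define
$$u_j=\mathcal R\Big[\partial_1F_j-\bar\xi_1F_{j-1}-\sum_{i=1}^{j-1}\mathcal A_{F_i}u_{j-i}\Big],\qquad\kappa_j(\xi)=\partial_2u_j(0).\tag{8}$$
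The bracket has Gaussian mean zero, since $\int F\gamma=1$, $\int\partial_1F\,\gamma=s\bar\xi_1$ and $\int(\mathcal A_fu)\gamma=0$. Hence $\sum_js^ju_j$ solves the equation as a formal power series. By induction, $u_j$ has degree less than $j$ in $x$ and is homogeneous of degree $j$ in $\xi$.

For $f=\sum_\alpha f_\alpha x^\alpha$, put $\|f\|_*=\sum_\alpha|f_\alpha|(2J)^{|\alpha|}$. This norm is submultiplicative. For polynomials of degree at most $J$,
$$\sum_l\|\partial_lf\|_*\le\tfrac12\|f\|_*,\qquad\|\Delta f\|_*\le\tfrac14\|f\|_*,$$
and therefore
$$\|\mathcal Rf\|_*\le\tfrac43\|f\|_*,\qquad\|\mathcal A_fu\|_*\le2J\|f\|_*\|u\|_*.$$
The series $\sum_js^j\|F_j\|_*$ is majorized by $\exp(2Jds+ds^2/2)$. Taking $s=1/(2Jd)$ gives $\|F_j\|_*\le4(2Jd)^j$. Induction in (8) now yields, for $j\le J$,
$$\|u_j\|_*\le\tfrac43(2Jd)^j\big[4+8J^2(20J^2)^{j-1}\big]\le(40J^3d)^j.$$
These estimates hold for complex $\xi$, and they prove (5).

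Now let $\xi$ be real. Put $s_0=1/(80J^3d)$, $U=\sum_{j\le J}s^ju_j$, and
$$\mathcal E(s,x)=\partial_1F-s\bar\xi_1F-\mathcal A_FU.$$
For complex $|s|\le s_0$ we have $\|U\|_*\le1$ and $|s\xi^i|\le1/(2\sqrt d)$. Thus, for real $x$,
$$|\mathcal E|+|\nabla\mathcal E|\le CJ(1+|x|)^Je^{|x|/\sqrt d}\le C(J\sqrt d)^{J+1}e^{2|x|/\sqrt d}.$$
Both $\mathcal E$ and $\nabla\mathcal E$ are entire in $s$ and vanish to order $J+1$ at $s=0$. The Schwarz lemma improves the last bound by the factor $(|s|/s_0)^{J+1}$.

For real $0\le s\le s_0$ we also have $F\ge\frac12e^{-|x|/\sqrt d}$ and $|\nabla\log F|\le1/2$. Hence
$$|\nabla(\mathcal E/F)|\le C(J\sqrt d\,s/s_0)^{J+1}e^{3|x|/\sqrt d}.$$
Since $\mathcal A_F(u-U)=\mathcal E$, we may apply (3) to $u-U$ at $x=0$. By (2), $\sup_t\mathbb Ee^{3|\zeta_t|/\sqrt d}\le C$. We obtain
$$|\nabla(u-U)(0)|\le C(80J^4d^{3/2}s)^{J+1},$$
which proves (6). ∎

We shall use the following consequence of Lagrange's formula, with $\Gamma=(5J)^{2J+1}$.

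**(I)** Let $m\le2J$. Suppose a polynomial of degree at most $m$ is bounded by $\epsilon$ at $m+1$ distinct integers of $[0,4J]$. Then it is bounded by $\Gamma\epsilon$ on $[0,4J]$, and the moduli of its coefficients sum to at most $\Gamma\epsilon$.

**Proposition III.2 (Extracting a coefficient).** *Let $\xi$ be a real cloud with $\|\xi\|\le1$, whose entries can be computed to any number of bits in polynomial time. Let $M,\beta\ge1$ be integers. Then $\kappa_M(\xi)$ can be computed within $2^{-\beta}$, in time polynomial in $N,d,M,\beta$, using $2M+1$ calls to GAIN. The calls have the same $N$ and $d$, coordinates of $O(b)$ bits, and*
$$b=O\big(\beta+M\log(Md)\big),\qquad\|X\|\le2^{-\beta/M}.$$

*Proof.* Take $J=2M$. By (5) and Cauchy's estimate, $\kappa_M$ is $(2\Lambda)^M$-Lipschitz on $\{\|\xi\|\le1\}$. We may therefore round $\xi$ toward zero to $O(\beta+M\log(Md))$ bits, at the price of an error $2^{-\beta-2}$.

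Let $s=2^{-\tau}$ with $\tau=\lceil\beta/M+C\log_2(Md)\rceil$. Query $\mathcal K(zs\xi)$ for $z=0,\dots,J$ and interpolate in $z$. Divide the coefficient of $z^M$ by $s^M$. By (6) and (I), the result differs from $\kappa_M(\xi)$ by at most
$$\Gamma s^{-M}\big[(\Lambda Js)^{2M+1}+2^{-b}\big].$$
The first term is at most $2^{-\beta-2}$ if $C$ is large. So is the second, for $b=\beta+2+M\tau+\lceil\log_2\Gamma\rceil$. ∎

### B. Particle clouds that count

A *network* consists of a connected loopless multigraph $H=(V,E)$ with $k\ge2$ vertices, an alphabet $\{1,\dots,D\}$, and a list $T_v$ for each vertex $v$. The list contains the allowed labelings of the set $E(v)$ of edges at $v$. A *solution* is a labeling of $E$ that is allowed at every vertex.

To represent the labels by particles, fix $q\ge2$ and an odd integer $r$. Let $\mathcal Y$ be the space of real harmonic polynomials on $\mathbb R^q$ that are homogeneous of degree $r$, with the inner product of $L^2(\gamma)$.

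A *code* consists of signed measures $\chi_1,\dots,\chi_D$ on $[-1,1]^q$. Each has finitely many atoms, all of mass $\pm1$, and is odd under $z\mapsto-z$. We require that
$$\int e^{z\cdot y}\chi_a(dz)=Y_a(y)+\text{terms of higher degree},\tag{9}$$
where the $Y_a\in\mathcal Y$ are pairwise orthogonal and $\omega_a:=\langle Y_a,Y_a\rangle\ge1/(2^rr!)$.

**Example III.3.** We need two codes.

1. *The axis code.* Let $q=D\ge2$, $r=1$ and $\chi_a=\delta_{e_a}-\delta_{-e_a}$. Then $Y_a=2y_a$ and $\omega_a=4$.
2. *The polygon code.* Let $q=4$, and let $r>D$ be odd. On $\mathbb R^2=\mathbb C$ put $\rho_a=\sum_{j=0}^{2a-1}(-1)^j\delta_{\exp(\mathrm i\pi j/a)}$. In the expansion of $\int e^{(\bar zw+z\bar w)/2}\rho_a(dz)$, the monomial $w^m\bar w^{m'}$ survives only if $m-m'\equiv a\pmod{2a}$. The lowest term is therefore $4\operatorname{Re}(w^a)/(2^a(a-1)!)$. The product $\chi_a=\rho_a\otimes\rho_{r-a}$ is odd and has at most $r^2$ atoms. It satisfies (9) with the orthogonal polynomials
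$$Y_a=\frac{16\operatorname{Re}(w_1^a)\operatorname{Re}(w_2^{r-a})}{2^r(a-1)!\,(r-a-1)!},\qquad\omega_a=\frac{64\,a(r-a)}{2^r(a-1)!\,(r-a-1)!}.$$
Here we used $\int(\operatorname{Re}w^a)^2\gamma=2^{a-1}a!$.

Given a network and a code, choose a root $o\in V$. Let $d=2+q|E|$, and write
$$x=\big(x_1,x_2,(y_e)_{e\in E}\big),\qquad y_e\in\mathbb R^q.$$
For $v\in V$ and $a\in T_v$, let $\nu_{v,a}$ be the product measure on $\mathbb R^d$ with the following factors:

- $\chi_{a_e}$ in the block $y_e$, for each $e\in E(v)$;
- $\delta_1-\delta_{-1}$ in each of $x_1$ and $x_2$, if $v=o$;
- $\delta_0$ in every other coordinate.

The cloud $\xi$ consists of $\xi^1=0$ and the positive atoms of all the $\nu_{v,a}$, listed with repetition. Further copies of the origin may be added. As before, $N$ is the total number of particles.

**Proposition III.4.** *Suppose that $\ell=2r|E|+1$ is prime, and let $M=\ell+1$. Then*
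$$\kappa_M(\xi)=c_H\,N^{-k}\sum_{\text{solutions }a}\ \prod_{e\in E}\omega_{a_e},\tag{10}$$
*where $c_H\ne0$ depends only on $H,o,q,r$. If the network has a solution, then $|\kappa_M(\xi)|\ge2^{-2M^3}N^{-k}$.*

*Proof.* **1) The terms that survive.** Put $\nu_v=\sum_{a\in T_v}\nu_{v,a}$. The positive part of a measure $\nu$ is $(|\nu|+\nu)/2$, so
$$\sum_i\delta_{\xi^i}=\nu_*+\frac12\sum_v\nu_v.$$
The measure $\nu_*$ is invariant under $x_1\mapsto-x_1$ and under every reflection $y_e\mapsto-y_e$. The measure $\nu_v$ is odd under the reflection of $y_e$ if $e\in E(v)$, and even otherwise. Under the reflection of $x_1$, it is odd if $v=o$ and even otherwise.

By (7), each $F_j$ splits into pieces with the same parities. Write $F_{j,v}/(2N)$ for the piece that comes from $\nu_v$. Let $m_v=r\deg v$ for $v\neq o$, and let $m_o=r\deg o+2$. Then $\sum_vm_v=M$. By (9), $F_{j,v}=0$ for $j<m_v$, and
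$$F_{m_v,v}=g_v:=\sum_{a\in T_v}\prod_{e\in E(v)}Y_{a_e}(y_e),$$
with an extra factor $4x_1x_2$ when $v=o$. Here we used that $e^{-\Delta/2}$ fixes harmonic polynomials.

Also $\bar\xi_1=0$, because $\nu_o$ has no first moments and the other measures are even in $x_1$. Unrolling (8) therefore gives
$$\kappa_M=\sum_{n\ge1}\ \sum_{\substack{j_1+\dots+j_n=M\\ j_1,\dots,j_n\ge1}}(-1)^{n-1}\mathcal B(F_{j_1},\dots,F_{j_n}),$$
where
$$\mathcal B(f_1,\dots,f_n)=\partial_2\big[\mathcal R\mathcal A_{f_n}\cdots\mathcal R\mathcal A_{f_2}\mathcal R\partial_1f_1\big](0).$$
The multilinear form $\mathcal B$ is unchanged when all its arguments are composed with the same orthogonal map of one block $y_e$. It changes sign when they are all composed with $x_1\mapsto-x_1$.

Split every argument into its pieces. Consider a nonzero term in which vertex $v$ supplies $n_v$ of the pieces. The reflection of $x_1$ shows that $n_o$ is odd. For each edge $e$ with endpoints $v,w$, the reflection of $y_e$ shows that $n_v+n_w$ is even. Since $H$ is connected, every $n_v$ is odd.

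The total order is $M=\sum_vm_v$. Hence each vertex appears exactly once, at its lowest order, and $\nu_*$ does not appear. Thus
$$\kappa_M=\frac{(-1)^{k-1}}{(2N)^k}\,S,\qquad S=\sum_\pi\mathcal B(g_{\pi_1},\dots,g_{\pi_k}).\tag{11}$$
Here $\pi$ runs over the $(k-1)!$ orderings of $V$ that start at $o$. The other orderings contribute nothing, since $\partial_1g_v=0$ for $v\ne o$.

**2) Contraction of the edges.** Replace each $g_v$ in $S$ by a single product $\prod_{e\in E(v)}Y_{v,e}(y_e)$ with arbitrary $Y_{v,e}\in\mathcal Y$, keeping the factor $4x_1x_2$ at the root. This defines a multilinear form in the $Y_{v,e}$.

The form is $O(q)$-invariant in the two arguments that belong to any one edge. Every $O(q)$-invariant bilinear form on $\mathcal Y$ is a multiple of the inner product, by the uniqueness of zonal harmonics [10, Chapter IV]. So the form equals
$$c\prod_{e=\{v,w\}}\langle Y_{v,e},Y_{w,e}\rangle$$
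for a constant $c$ depending only on $H,o,q,r$. Now expand the $g_v$ in (11) and use the orthogonality of the $Y_a$. This gives (10), with $c_H=(-1)^{k-1}2^{-k}c$.

**3) The constant is nonzero.** Take every $Y_{v,e}$ equal to $Y(y)=\operatorname{Re}(y_1+\mathrm iy_2)^r$. This polynomial has integer coefficients and squared norm $\omega=2^{r-1}r!$. For this choice of the $g_v$ we have $S=c\,\omega^{|E|}$.

Let $\mathbb Z_{(\ell)}$ be the ring of rationals whose denominators are prime to $\ell$. By (4), $\mathcal R$ preserves the set of polynomials over $\mathbb Z_{(\ell)}$ of degree less than $\ell$.

Fix an ordering $\pi$. Put $w_1=\mathcal R\partial_1g_o$ and $w_j=\mathcal R\mathcal A_{g_{\pi_j}}w_{j-1}$. If $w$ has degree $n\ge1$ and $g$ is homogeneous, the top part of $\mathcal A_gw$ is $n\,g\,w^{[n]}$. The operator $\mathcal R$ divides the top part of a polynomial by its degree. By induction, $w_j$ has degree $n_j=m_{\pi_1}+\dots+m_{\pi_j}-1$, and its top part is
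$$\frac1{n_j}(\partial_1g_o)\,g_{\pi_2}\cdots g_{\pi_j}.$$
For $j<k$ we have $n_j<\ell$, so $w_j$ has coefficients in $\mathbb Z_{(\ell)}$. Hence $\mathcal A_{g_{\pi_k}}w_{k-1}$ equals
$$G=4x_2\prod_{e\in E}Y(y_e)^2$$
plus a polynomial over $\mathbb Z_{(\ell)}$ of degree less than $\ell$.

The polynomial $G$ is homogeneous of degree $\ell$, and it does not depend on $\pi$. Let $n=r|E|$, so that $\ell=2n+1$. By (4), the linear part of $\mathcal RG$ is $\Delta^nG/\ell!!$. A homogeneous polynomial $Q$ of degree $2n$ satisfies $\Delta^nQ=2^nn!\int Q\gamma$. Summing over $\pi$, we obtain
$$S\in\frac{(k-1)!\,2^{n+2}\,n!\,\omega^{|E|}}{\ell!!}+\mathbb Z_{(\ell)}.$$
The integers $2$, $k-1$, $n$ and $r$ are all less than $\ell$. So the prime $\ell$ divides the denominator but not the numerator. Therefore $S\notin\mathbb Z_{(\ell)}$, and in particular $S\ne0$.

**4) Size.** On polynomials of degree at most $\ell$, the operator $\ell!\,\mathcal R$ preserves integer coefficients. Thus $(\ell!)^kS$ is a nonzero integer, and $|c|\ge(\ell!)^{-k}\omega^{-|E|}$. All terms of (10) have the same sign, and each has modulus at least
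$$(2N)^{-k}(\ell!)^{-k}(2^rr!)^{-2|E|}\ge2^{-2M^3}N^{-k}.\qquad∎$$

### C. Worst-case lower bounds

We first turn a 3-CNF formula with $n$ clauses, in which every variable occurs, into a network.

Write every clause twice and take the $2n$ clauses as vertices. For each variable, join the clauses that contain it by a path, whose edges are labeled by truth values. Add a path of *dummy* edges through all the vertices; a dummy edge is one whose label is forced to be 1. A clause allows a labeling if the edges of each of its variables agree and the resulting values satisfy it.

We call this the *basic network*. It has $D=2$ and degrees at most 8, and its solutions correspond bijectively to the satisfying assignments.

The axis code requires $2|E|+1$ to be prime. By Bertrand's postulate, this can be arranged in any network by giving some of the edges one dummy parallel copy. We call this *padding*. It at most doubles the degrees, and it preserves the number of solutions.

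**Theorem III.5.** *GAIN is #P-hard under polynomial-time Turing reductions. This remains true for inputs with $N=d$, $\|X\|\le2^{-d}$ and $b=O(d^3)$.*

*Proof.* We reduce from counting the satisfying assignments of a 3-CNF formula, which is #P-complete [14]. Let $\xi$ be the cloud of the padded basic network with the axis code. Let $\xi'$ be the cloud of the same graph with the lists $T_v=\{(1,\dots,1)\}$. This second network has exactly one solution.

Both clouds have $O(n)$ particles and dimension $O(n)$. Add copies of the origin and zero coordinates so that both have the same $N=d=O(n)$, with $d\ge M$ and $d$ larger than any prescribed constant. By (10), the number of satisfying assignments is
$$\kappa_M(\xi)/\kappa_M(\xi').$$
This is an integer no larger than $2^d$, and $|\kappa_M(\xi')|\ge2^{-2d^3}d^{-d}$. It is therefore determined by approximations of both coefficients within $2^{-3d^3}$. Apply Proposition III.2 with $\beta=3d^3$. ∎

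The quantitative bounds need networks with few vertices and a large alphabet.

**Theorem III.6.** *Under the randomized exponential time hypothesis, there is $c>0$ such that, for every constant $A$ and every function $f$:*

1. *no randomized algorithm solves GAIN in time $O(L^A2^{cb})$;*
2. *no randomized algorithm solves GAIN in time $f(d)\,L^A\,b^{cd+A}$.*

*Proof.* Fix an integer $t\ge2$ and let $n\to\infty$. Split the vertices of the basic network into $t$ groups of size at most $2n/t+1$. For each unordered pair of groups, equal or not, deal the edges that join them cyclically into $t$ bins. The number of half-edges that lie at a given group and belong to a given bin is then at most
$$\lambda=\lceil16n/t^2\rceil+t+9.$$

Form a new network on the complete bipartite graph between groups and bins, with $D=2^\lambda$. The label of an edge records the values on the corresponding half-edges, with unused bits set to zero. A group allows a labeling if all its vertices do. A bin allows it if the two halves of each of its edges agree.

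The new network has a solution exactly when the formula is satisfiable. It has $k=2t$ vertices and $t^2$ edges. Its lists have at most $D^t$ entries and are found by enumeration.

By Proposition III.4, satisfiability is decided by computing $\kappa_M$ within $2^{-\beta}$, where
$$\beta=2M^3+\lceil2t\log_2N\rceil+2.$$
We do this by Proposition III.2, repeating each call $O(\log M)$ times.

**1)** Pad the network and use the axis code. Then $M\le4t^2$, $d=O_t(D)$ and $N=O_t(D^t)$. Since $t^2\lambda=16n+O_t(1)$, the calls have
$$b\le Cn+O_t(1),\qquad L\le2^{Cn/t+o(n)}.$$

**2)** Use the polygon code without padding, so that $d=4t^2+2$. Choose an odd $r\in(D,2D]$ for which $2rt^2+1$ is prime. For large $n$ such an $r$ exists, by the prime number theorem for the progression $2t^2+1$ modulo $4t^2$. It can be found by trial division. Now $M=O_t(D)$, $N=O_t(D^{3t})$ and $b=O_t(D^3)$. Hence
$$b^{cd}\le2^{Ccn+o(n)},\qquad L,\,b\le2^{Cn/t+o(n)},$$
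and $f(d)$ is a constant.

In either case, the supposed algorithm decides satisfiability in time
$$2^{Ccn+C(A+1)n/t+o(n)}.$$
Take $c=c_0/(3C)$, and then $t\ge3C(A+1)/c_0$. This contradicts the hypothesis. ∎

In case 1) the calls have $b=O_t(\log d)$. The first lower bound thus arises already at accuracies that are inverse polynomial in the dimension.

### D. Gaussian particles

The clouds above are highly structured. Hardness persists for random clouds, provided that they are narrow compared with the kernel.

**Theorem III.7.** *There is an absolute integer $A_0$ with the following property. Let the input be $N=d$ independent samples of $\mathcal N(0,d^{-2A_0}I_d)$, rounded to $d^{A_0}$ binary places. Suppose that, for all large $d$, a randomized polynomial-time algorithm returns $K(X^1)$ within $2^{-d^{A_0}}$ with probability at least $0.95$, over the input and its own randomness. Then every function in #P is computable in randomized polynomial time.*

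*Proof.* Let $J=d^4$, with $d$ large. By the proof of Theorem III.5, it suffices to compute $\mathcal K(X^*)$ within $2^{-J}$, with probability $2/3$, for any given cloud with $N=d$ and $\|X^*\|\le2^{-d}$.

**1) The queries.** Draw an unrounded cloud $X^0$ from the stated law. Put $\theta=1/(CJd)$ and
$$X(z)=(1-z\theta)X^0+z\theta X^*.$$
At each node $z=0,\dots,4J$, the relative entropy of the law of $X(z)$ with respect to that of $X^0$ is $O(d^2z^2\theta^2)$. By Pinsker's inequality, their total variation distance is at most $0.01$ if $C$ is large.

Run the algorithm on each rounded $X(z)$, and let $y_z$ be the second coordinate of its answer. Sampling $X^0$ to polynomially many bits alters these queries only with probability $o(1)$. By Markov's inequality, more than $J$ answers are wrong with probability at most $0.24$. Also, $\|X^0\|\le d^{1-A_0}$ with probability $1-o(1)$. From now on, assume that at most $J$ answers are wrong and that this bound holds.

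The function $P(z)=\sum_{j\le J}\kappa_j(X(z))$ is a polynomial of degree at most $J$. Put
$$\eta=2\,(2\Lambda d^{1-A_0})^{J+1}.$$
By (5) and Cauchy's estimate, $\sum_{j\le J}\kappa_j$ is $4\Lambda$-Lipschitz on $\{\|X\|\le1/(4\Lambda)\}$. Together with (6), this shows that every correct answer satisfies $|y_z-P(z)|\le\eta$, for large $A_0$ and $d$. Likewise $|\mathcal K(X^*)-P(1/\theta)|\le\eta$.

**2) Decoding.** Try each node $z_*$ in turn. By linear programming, look for polynomials $Q_0$ and $Q_1$, of degrees at most $J$ and $2J$, such that $Q_0(z_*)=1$ and
$$|Q_0(z)|\le1,\qquad|Q_1(z)-y_zQ_0(z)|\le\eta\qquad\text{at every node }z.$$
One of these programs is feasible. Indeed, take for $Q_0$ a normalized polynomial that vanishes at the wrong nodes, and take $Q_1=PQ_0$.

Any solution satisfies $|Q_1-PQ_0|\le2\eta$ at the correct nodes. By (I), it satisfies $|Q_1-PQ_0|\le2\Gamma\eta$ at all nodes. By (I) again, $|Q_0|<1/\Gamma$ at no more than $J$ nodes, since $Q_0(z_*)=1$.

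Choose $J+1$ nodes at which $|Q_0|\ge1/\Gamma$. At each of them, $Q_1/Q_0$ is within $2\Gamma^2\eta$ of $P$. Interpolating these values gives $P(1/\theta)$ within
$$2\Gamma^3\theta^{-J}\eta\le d^{(C-A_0)(J+1)},$$
where $C$ does not depend on $A_0$. For large $A_0$, the total error is at most $2^{-J}$. ∎

## IV. Matching algorithms

Two classical methods attain the two forms of running time in Theorem III.6.

**Theorem IV.1.** *GAIN can be solved by a randomized algorithm in time $L^{O(1)}2^{O(b)}$, and by a deterministic algorithm in time $L^{O(1)}(d+b)^{O(d)}$.*

The next two subsections prove the two claims.

### A. The Monte Carlo method

By (2), truncating the integral in Proposition II.1 at a suitable $T=O(b)$ changes $K(X^1)$ by at most $2^{-b-2}$.

Discretize $(\zeta_t,\Psi_t)$ by the Euler scheme with step $\Delta t$. Both $\mu$ and $\nabla\mu$ have absolute Lipschitz constants. Gronwall's inequality therefore bounds the bias by $e^{CT}\sqrt{d\,\Delta t}$, which is at most $2^{-b-2}$ for $\Delta t=2^{-O(b)}/d$. The same estimate covers the use of $O(b+\log L)$ bits for the arithmetic and the Gaussian increments.

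The discrete Jacobians are products of matrices of norm at most $1-3\Delta t/4$. So each sample of the integral has norm at most $4/3$. By Chebyshev's inequality, an average of $O(4^b)$ independent samples suffices. ∎

### B. The Galerkin method

Let $K_m$ be the $L^2(p)$-projection of $K$ onto the gradients of polynomials of degree at most $m+1$. This is the Galerkin approximation of [19], applied to the whole mixture. Its linear system has at most $(m+2)^d$ unknowns. The entries are linear combinations of moments of $p$, and they are rationals of length polynomial in $L$ and $m$. Thus $K_m$ can be computed exactly in time $L^{O(1)}m^{O(d)}$. It remains to show that $m=C(d+b)^6$ suffices.

We first extend $K$ to the tube $|\operatorname{Im}z|<1/2$ in $\mathbb C^d$. There the real part of $F(z)/F(\operatorname{Re}z)$ is at least $\cos\frac14$. So $\mu(z)$ is a combination of the particles with complex weights of total modulus less than $1.04$, and
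$$\|\nabla\mu(z)\|_{\rm op}\le\frac{1.04+1.04^2}{4}<\frac23.$$
If $\zeta_0$ lies in the tube and the noise is real, it follows that $|\operatorname{Im}\zeta_t|$ is nonincreasing and $\|\Psi_t\|_{\rm op}\le e^{-t/3}$. The formula of Proposition II.1 then extends $K$ holomorphically, with $|K|\le3$. By Cauchy's estimate,
$$|\partial^\alpha K|\le3\,\alpha!\,(2\sqrt d)^{|\alpha|}\quad\text{on }\mathbb R^d.$$

Let $\gamma_2$ be the density of $\mathcal N(0,2I)$. Let $K^{(n)}$ be the part of degree $n$ in the tensor product Hermite expansion of $K$ in $L^2(\gamma_2)$. Apply Parseval's identity to the derivatives of order $j\le n/2$. This gives
$$(n/2)^j\,\|K^{(n)}\|_{L^2(\gamma_2)}^2\le9\,(8d^2)^j(j!)^2.$$
With $j=\lfloor\sqrt n/(8d)\rfloor$, we obtain
$$\|K^{(n)}\|_{L^2(\gamma_2)}\le6\cdot2^{-\sqrt n/(8d)}.\tag{12}$$

The partial sum $\Pi_m=\sum_{n\le m}K^{(n)}$ is the gradient of a partial sum of the Hermite series of $\varphi$. It lies in the Galerkin space, so
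$$\|K_m-\Pi_m\|_{L^2(p)}\le\|K-\Pi_m\|_{L^2(p)}.$$
Jensen's inequality and completion of the square give
$$e^{-1/8}\gamma(x-\bar X)\le p(x)\le e^{1/8}2^{d/2}\gamma_2(x).$$

The orthonormal Hermite polynomials for $\mathcal N(0,1)$ are bounded in modulus by $e^{x^2/4}$ [6]. Hence any polynomial $Q$ of degree at most $n$ satisfies $|Q(X^1)|\le2(n+1)^{d/2}\|Q\|_{L^2}$, for either of the weights $\gamma_2$ and $\gamma(\cdot-\bar X)$. The same bound on the Hermite polynomials, together with (12), shows that the Hermite series of $K$ converges locally uniformly.

Apply this pointwise estimate to $K_m-\Pi_m$ and to each $K^{(n)}$ with $n>m$. We get
$$|K_m(X^1)-K(X^1)|\le C\,2^{d/4}\sum_{n>m}(n+1)^{d/2}\,2^{-\sqrt n/(8d)}.$$
This is at most $2^{-b}$ for $m=C(d+b)^6$ with $C$ large. ∎

## V. Conclusions

The decomposition method of [15] solves the gain equation of a Gaussian mixture in closed form. Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no modification of it can return the gradient gain to arbitrary precision in polynomial time, even for a linear observation. For identity kernel covariance and particles in a ball of radius $1/2$, the Monte Carlo and Galerkin running times have optimal exponents up to constant factors, assuming the randomized exponential time hypothesis.

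We have not determined these constant factors, and the upper bounds are proved only for this class of clouds. The average-case theorem requires a cloud much narrower than the kernel. All the results concern the cost of evaluating the gain, and they make no claim about the tracking error of a filter that uses another solution of (1).
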